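# Simulating Computational Differential Privacy in the Client-Server Model: Quadratic Overhead Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy protects individuals against efficient adversaries only. It has an indistinguishability-based definition (IND-CDP) and a stronger simulation-based one (SIM-CDP). Bun, Chen and Vadhan (TCC 2016) asked whether a single curator can use IND-CDP to solve a task that is impossible with differential privacy. Ghazi et al. (FOCS 2023) found such a task under strong assumptions. We determine how large this advantage can be when the data are drawn independently from a population.

Our main result is that every IND-CDP mechanism on $n$ rows from a universe $\mathcal X$ becomes SIM-CDP, with a purely differentially private simulator, when it is run on a random subsample of a dataset of $\tilde O(n^2\log|\mathcal X|)$ rows. The result is unconditional. It follows that every statistical task with an efficient utility function that is solvable with IND-CDP from $n$ samples is solvable with pure differential privacy from $\tilde O(n^2\log|\mathcal X|)$ samples. Assuming one-way functions and zaps for **NP**, we show that the exponent 2 is optimal.

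## 1 Introduction

Differential privacy [DMNS06] limits what an observer of a data analysis can learn about any one participant, however much computation the observer performs. Building on [BNO08], Mironov et al. [MPRV09] formulated two relaxations for polynomial-time observers. A mechanism is *IND-CDP* if the inequality defining differential privacy holds for all efficient tests. It is *SIM-CDP* if no efficient test distinguishes it from some differentially private mechanism, called its simulator.

The difference between these definitions governs whether cryptography can reduce the amount of data that privacy requires. If the quality of an answer can be checked efficiently, a SIM-CDP mechanism is no more useful than its simulator, so it obeys every information-theoretic lower bound. An IND-CDP mechanism need not. The dense model theorem [RTTV08, MPRV09] simulates it on any one pair of adjacent datasets, but the simulations for different pairs may be inconsistent.

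In the client-server model, where one curator holds all the data, several limits on this phenomenon are known. Groce, Katz and Yerukhimovich [GKY11] ruled out an advantage for certain black-box constructions and for $L_p$ error in constant dimension. Bun, Chen and Vadhan [BCV16] treated metrics of logarithmic doubling dimension. They also showed that SIM-CDP can save running time, and asked whether IND-CDP can achieve something impossible with differential privacy (see also [Vad17, Open Problems 10.6 and 10.8]). Ghazi et al. [GIK+23] showed that it can, for a worst-case task, using differing-inputs obfuscation, keyless collision-resistant hashing and witness indistinguishable proofs. They raised the prospect of using IND-CDP to beat known lower bounds for natural tasks.

In this work, we bound the advantage for all *statistical* tasks at once. In such a task the rows are independent samples from an unknown distribution, and the answer is judged against that distribution. Learning, estimation, testing and stochastic optimization have this form. Below, $\tilde O$ hides factors polylogarithmic in the security parameter.

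**Theorem 1 (Main (Informal)).** *Let $M$ be a $1$-IND-CDP mechanism on $\mathcal X^n$ and let $0<\varepsilon\le1$. There is $N=\tilde O(n^2\log|\mathcal X|/\varepsilon)$ such that:*

1. *Running $M$ on $n$ random rows of an $N$-row dataset is $\varepsilon$-SIM-CDP, with an $(\varepsilon,0)$-differentially private simulator.*
2. *Every statistical task with an efficient utility function that $M$ solves from $n$ samples can be solved with $(\varepsilon,0)$-differential privacy from $N$ samples, with negligible loss in utility.*

Subsampling preserves efficiency, and on independent samples it leaves the output distribution unchanged. So efficient IND-CDP and efficient SIM-CDP mechanisms solve exactly the same statistical tasks from polynomially many samples. The quadratic overhead cannot be improved.

**Theorem 2 (Informal).** *Assume that one-way functions and zaps for* **NP** *exist. For every constant $\eta>0$ there is a statistical task, with an efficient utility function and $|\mathcal X|\le n^2$, that an efficient IND-CDP mechanism solves from $n$ samples, while every differentially private mechanism needs $n^{2-\eta}$ samples.*

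**Comparison with earlier conversions.** The bound in Theorem 1 depends neither on the length of the output nor on the size of the tests. This independence is the main difficulty. For $\ell$-bit outputs and tests of a fixed size $s$, a bound of $n\cdot\mathrm{poly}(s,\ell)$ at constant accuracy needs no privacy of $M$ at all: run $M$ on disjoint blocks and release synthetic outputs using [BLR13]. That argument cannot give a simulator, which must use one polynomial-size dataset to fool tests of every polynomial size.

Bun et al. [BGH+23] relate information-theoretic notions of stability for statistical tasks, and Blanc, Pires and Pitassi [BPP25] derive an equivalence with differential privacy from axioms. These results concern information-theoretic guarantees. An IND-CDP mechanism may publish a perfectly binding commitment to its entire input.

**Our Construction and Techniques.** We measure the distance between distributions $P$ and $P'$ by the largest logarithmic ratio that an efficient test detects between $M(P^n)$ and $M(P'^n)$. The proof has three steps.

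First, the empirical distribution of about $n^2$ samples from $P$ is close to $P$. For differentially private mechanisms this is a form of perfect generalization [CLN+16, BGH+23]. Here the test is chosen after the sample, and the true likelihood ratios may be unbounded. Dense models supply bounded substitutes, but only around one distribution at a time. The dimension-free Pisier inequality of Ivanisvili, van Handel and Volberg [IVV20] needs only this local information, so the dense models never have to be consistent.

Second, any metric with a suitable sampling property admits a purely private estimator. We begin with a uniformly random guess, which succeeds with exponentially small probability, and improve it in doubly logarithmically many rounds. Each round combines the exponential mechanism [MT07], Maurey's sampling argument [Pis81] and a Lipschitz envelope of output probabilities. Envelopes of this kind appear in [BCSZ18, Fit26]. Ours ranges only over additions of rows, and we then use the observation that subsampling makes one-sided privacy two-sided [GKK+24].

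Third, given an estimate $Z$, the simulator samples a dense model of the true output inside $M(Z^n)$. All these models have bounded density with respect to the same distribution. They may therefore depend on the dataset arbitrarily, at constant cost in privacy.

For Theorem 2, the mechanism hides sampled bits in a pseudorandom string. As in [BCV16, GIK+23], a witness indistinguishable proof makes its answer efficiently checkable.

## 2 Preliminaries

### 2.1 (Computational) Differential Privacy

The security parameter is $k$. The universe $\mathcal X$ and the range $\mathcal R$ consist of strings of length $\mathrm{poly}(k)$, and $n\le\mathrm{poly}(k)$. Throughout, $h=\max\{1,\ln|\mathcal X|\}$. Two datasets are *adjacent* if they differ in at most one row.

Let $\Delta(\mathcal X)$ be the set of distributions on $\mathcal X$, and let $P_D$ be the empirical distribution of $D$. We write $\nu(g)$ for the expectation of $g$ under $\nu$. Let $\mathcal T_s$ be the set of tests $T:\mathcal R\to\{0,1\}$ with circuits of size at most $s$, including the constant tests.

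**Definition 1.** *A mechanism $M:\mathcal X^n\to\mathcal R$ is* $(\varepsilon,\delta,s)$-private *if for all adjacent $D,D'$ and all $T\in\mathcal T_s$,*
$$\Pr[T(M(D))=1]\le e^\varepsilon\Pr[T(M(D'))=1]+\delta .$$
*It is* $(\varepsilon,\delta)$-differentially private *if this holds for every $s$.*

**Definition 2 (IND-CDP [MPRV09]).** *A sequence $\{M_k\}$ is* $\varepsilon$-IND-CDP *if for every polynomial $s$ there is a negligible $\delta$ such that each $M_k$ is $(\varepsilon,\delta(k),s(k))$-private.*

**Definition 3 (SIM-CDP [MPRV09, BCV16]).** *A sequence $\{M_k\}$ is* $\varepsilon$-SIM-CDP *if there are $(\varepsilon,\mathrm{negl}(k))$-differentially private mechanisms $M'_k$ such that, for every polynomial $s$,*
$$\max_{D}\max_{T\in\mathcal T_{s(k)}}\big|\Pr[T(M_k(D))=1]-\Pr[T(M'_k(D))=1]\big|\le\mathrm{negl}(k).$$
*It is* $\varepsilon$-PURE-SIM-CDP *if each $M'_k$ can be taken $(\varepsilon,0)$-differentially private.*

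*Subsampling.* For $N\ge n$, the mechanism $M^{(N)}$ on $\mathcal X^N$ selects a uniformly random ordered tuple of $n$ distinct positions and runs $M$ on those rows.

Call $\varphi:\mathcal X^n\to[0,\infty)$ *$\varepsilon$-smooth* if $\varphi(S)\le e^\varepsilon\varphi(S')$ for all adjacent $S,S'$. We use three averages of $\varphi$:

- $\varphi^{(N)}(D)$ is its average over subsamples of $D$ as above.
- $\Phi(P)$ is its average over $S\sim P^n$.
- $\Phi_x(P)$ is its average over $S\sim P^n$ after a uniformly random row is overwritten by $x$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\varphi$ be $\varepsilon$-smooth and let $N>n$.*

1. *(Secrecy of the sample, cf. [KLN+11].) The function $\varphi^{(N)}$ is $((e^\varepsilon-1)n/N)$-smooth.*
2. *If $\varepsilon=1$ and $N\ge2n^2$, then $e^{-1}\varphi^{(N)}(D)\le\Phi(P_D)\le e\,\varphi^{(N)}(D)$.*

**Lemma 2.** *Let $\varphi$ be positive and $1$-smooth, and let $\theta=\|P'-P\|_1$. Then $|\ln\Phi(P')-\ln\Phi(P)|\le n\theta$, and*
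$$\Big|\ln\Phi(P')-\ln\Phi(P)-n\sum_x(P'-P)(x)\frac{\Phi_x(P)}{\Phi(P)}\Big|\le5n^2\theta^2 .$$

### 2.2 Utility

**Definition 4 (Statistical task).** *A* statistical task *consists of families $\mathcal P_k\subseteq\Delta(\mathcal X_k)$ and utility functions $u_k:\mathcal P_k\times\mathcal R_k\to[0,1]$. The utility is* efficient *if $u_k(P,y)$ is the acceptance probability of a circuit of size $\mathrm{poly}(k)$, which may depend on $P$, given $y$, random bits and fresh samples from $P$. A mechanism is* $\alpha$-useful with $n$ samples *if $\mathbb E\,u_k(P,M_k(P^n))\ge\alpha$ for all $P\in\mathcal P_k$.*

This covers the population loss of an efficiently evaluable hypothesis, and the distance to a parameter of $P$ in any efficiently computable metric. Some efficiency requirement is needed to exclude trivial separations [BCV16, Sect. 2.2].

### 2.3 Dense Models

We use a two-sided form of the dense model theorem of [RTTV08, MPRV09]. Appendix A gives the short proof.

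**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Let $\mu,\nu$ be distributions on $\mathcal R$, let $0<a\le1\le b$, and let $q$ be a positive integer. Suppose that*
$$a\,\nu(T)-\delta\le\mu(T)\le b\,\nu(T)+\delta\qquad\text{for all }T\in\mathcal T_{c_0qs}.$$
*Then there is $\ell:\mathcal R\to[a,b]$ with $|\mu(T)-\nu(\ell T)|\le2\delta+(1+b)/\sqrt q$ for all $T\in\mathcal T_s$.*

### 2.4 Two Inequalities in Normed Spaces

Call a random vector $\omega\in\mathbb R^r$ *standard* if its coordinates are independent with mean 0 and variance 1. For a function $F$ on $\{\pm1\}^r$, let $D_jF(\sigma)=(F(\sigma)-F(\sigma^{\oplus j}))/2$, where $\sigma^{\oplus j}$ is $\sigma$ with its $j$th sign flipped.

**Theorem 3 ([IVV20, Theorem 1.4]).** *For every function $F$ from $\{\pm1\}^r$ to a normed space, and uniformly random $\sigma$,*
$$\mathbb E\|F(\sigma)-\mathbb EF\|\le\frac\pi2\,\sup_\omega\ \mathbb E\Big\|\sum_j\omega_jD_jF(\sigma)\Big\|,$$
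*where $\omega$ ranges over standard vectors independent of $\sigma$.*

The cited theorem averages over a particular family of standard vectors, which implies this form. We also need the following inequality [DGVW10]. For $p\ge2$, fixed functions $Y_j\in L_p(\nu)$ and standard $\omega$,
$$\mathbb E\Big\|\sum_j\omega_jY_j\Big\|_{L_p(\nu)}^2\le(p-1)\sum_j\|Y_j\|_{L_p(\nu)}^2. \tag{1}$$

### 2.5 Zaps and Puncturable Keys

These tools are used only in Sect. 4. Security is against non-uniform adversaries of size $\mathrm{poly}(k)$.

A *zap* [DN07] is a two-message public-coin proof system for an **NP** language with perfect completeness. For almost every first message, no false statement of the given length has an accepting proof. For every first message, proofs made with two witnesses for the same statement are computationally indistinguishable.

Suppose there is a length-doubling pseudorandom generator with seed length $\lambda=\lambda(k)$ and advantage $\mathrm{negl}(k)$. One-way functions give $\lambda=k^\eta$ for any constant $\eta>0$, and sub-exponentially secure ones give $\lambda=\mathrm{polylog}(k)$ [HILL99].

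For $m\le k^2$, the tree construction of [GGM86] expands a key $w$ to a pseudorandom string $\mathrm{Ev}(w)\in\{\pm1\}^m$. The key can be *punctured* at any set $I$ of at most two positions [BW13, KPTZ13, BGI14]. The punctured key $w_I$ expands to a string that agrees with $\mathrm{Ev}(w)$ outside $I$, and the bits of $\mathrm{Ev}(w)$ in $I$ remain pseudorandom given $w_I$. We encode both kinds of keys by strings of a common length $b=\Theta(\lambda\log k)$. Malformed keys expand to the all-ones string.

## 3 Simulating CDP with Differential Privacy

**Theorem 4 (Main).** *Let $\{M_k\}$ be $1$-IND-CDP on $\mathcal X_k^n$, and let $0<\varepsilon_k\le1$. If*
$$N\ge\frac{n^2\,h\,\ln^{15}k}{\varepsilon_k},$$
*then $\{M_k^{(N)}\}$ is $\varepsilon_k$-PURE-SIM-CDP.*

**Corollary 1.** *Suppose $\{M_k\}$ is also $\alpha$-useful with $n$ samples for a statistical task with efficient utility. Then some $(\varepsilon_k,0)$-differentially private mechanism is $(\alpha-\mathrm{negl}(k))$-useful with $N$ samples.*

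*Proof.* The distributions $M_k^{(N)}(P^N)$ and $M_k(P^n)$ are identical. The function $u_k(P,\cdot)$ is an average of polynomial-size tests. So replacing $M_k^{(N)}$ by its simulator changes the expected utility negligibly. ∎

*Remark 1.* The simulator cannot be efficient in general. In the hard instances of [BCV16], the rows are independent given the keys and public coins, and the lower bound holds for every polynomial number of rows.

*Remark 2.* The factor $h/\varepsilon$ is needed for a pure simulator. Identifying a point mass takes $O(\log^2k)$ samples with $(1,\mathrm{negl}(k))$-differential privacy, but $\Omega(h/\varepsilon)$ samples with $(\varepsilon,0)$-differential privacy (see [Vad17]). We do not address whether the factor $h$ is needed for a simulator with negligible $\delta$.

We prove the following concrete version.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $0<\xi\le1/100$, and put*
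$$p=\ln(1/\xi),\qquad B=20n\sqrt p,\qquad N_0=\lceil C(B^2h+Bp)\ln^{11}B\rceil .$$
*Let $M:\mathcal X^n\to\mathcal R$ be $(1,\delta,s^*)$-private, where $\delta\le\xi/(4\sqrt{N_0})$ and $s^*\ge CsN_0/\xi^4$. Then for all $0<\varepsilon\le1$ and $N\ge e^7N_0/\varepsilon$, there is an $(\varepsilon,0)$-differentially private $M'$ such that, for all $D\in\mathcal X^N$ and $T\in\mathcal T_s$,*
$$\big|\Pr[T(M^{(N)}(D))=1]-\Pr[T(M'(D))=1]\big|\le50\xi .$$

*Proof (of Theorem 4 from Theorem 5).* For each constant $c$, the mechanism $M_k$ is $(1,k^{-c},k^c)$-private for all large $k$. By diagonalization, this remains true for some $c=c(k)\to\infty$ with $c(k)\le\ln k$.

Take $s=1/\xi=k^{c(k)/10}$. Then $p\le\ln^2k$, so $N_0=O(n^2h\ln^{14}k)$ is polynomial in $k$. All hypotheses of Theorem 5 hold for large $k$. Finally, $s$ is superpolynomial and $\xi$ is negligible. ∎

### 3.1 Construction of a Metric

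Fix $M$ and the parameters of Theorem 5. Set
$$q_0=\lceil\xi^{-2}\rceil,\qquad s_1=c_0q_0s,\qquad q_1=\lceil64N_0/\xi^2\rceil .$$
For $C$ large enough, $c_0q_1s_1\le s^*$.

Let $\nu_P$ be the distribution of $M(P^n)$. Let $\nu_{P,x}$ be the output distribution when a uniformly random row is first overwritten by $x$. Define vectors indexed by $T\in\mathcal T_{s_1}$, and a pseudometric on $\Delta(\mathcal X)$, by
$$f(P)_T=\ln(\nu_P(T)+\xi),\qquad v_x(P)_T=\frac{n\,\nu_{P,x}(T)}{\nu_P(T)+\xi},\qquad d(P,P')=\|f(P)-f(P')\|_\infty .$$

Since $\delta\le\xi$, the function $\varphi_T(S)=\Pr[T(M(S))=1]+\xi$ is $1$-smooth. The entries of $P'-P$ sum to zero, so Lemma 2 gives
$$\Big\|f(P')-f(P)-\sum_x(P'-P)(x)\,v_x(P)\Big\|_\infty\le5n^2\|P'-P\|_1^2. \tag{2}$$

Our estimator will use only two properties of $d$.

**Definition 5.** *A pseudometric $d$ on $\Delta(\mathcal X)$ is* $(B,N)$-regular *if:*

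1. Lipschitz continuity. *For all $P,P'$, we have $d(P,P')\le B\|P-P'\|_1$.*
2. Sampling. *For all $P,Q$, all $\tau\in[0,1]$, and all positive integers $r$ with $(B\tau)^2\le r\le N$,*
$$\mathop{\mathbb E}_{\mathbf x\sim Q^r}\ d\big((1-\tau)P+\tau P_{\mathbf x},\ (1-\tau)P+\tau Q\big)\le\frac{B\tau}{\sqrt r}.$$

### 3.2 Regularity of the Metric

**Proposition 1.** *The pseudometric $d$ is $(B,N_0)$-regular.*

We first bound random sums of derivatives at a single base distribution.

**Lemma 4.** *For every $R\in\Delta(\mathcal X)$, all $r\le N_0$, all $x_j,x'_j\in\mathcal X$ and every standard $\omega$,*
$$\mathbb E\Big\|\sum_{j=1}^r\omega_j\big(v_{x_j}(R)-v_{x'_j}(R)\big)\Big\|_\infty\le8n\sqrt{pr}.$$

*Proof.* Write $\nu=\nu_R$. Overwriting a row produces an adjacent dataset. Hence, for $T\in\mathcal T_{s^*}$,
$$e^{-1}\nu(T)-\delta\le\nu_{R,x}(T)\le e\,\nu(T)+\delta .$$
Lemma 3 with $q=q_1$ gives functions $\ell_x:\mathcal R\to[1/e,e]$ such that
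$$|\nu_{R,x}(T)-\nu(\ell_xT)|\le\xi/\sqrt{N_0}\qquad\text{for all }T\in\mathcal T_{s_1}.$$

Let $Y=\sum_j\omega_j(\ell_{x_j}-\ell_{x'_j})$. By Hölder's inequality and $\xi^{-1/p}=e$, every test satisfies
$$\frac{|\nu(YT)|}{\nu(T)+\xi}\le\|Y\|_{L_p(\nu)}\,\frac{\nu(T)^{1-1/p}}{\nu(T)+\xi}\le e\,\|Y\|_{L_p(\nu)}.$$
By (1), $\mathbb E\|Y\|_{L_p(\nu)}\le(e-1/e)\sqrt{pr}$. Since $\mathbb E|\omega_j|\le1$, the errors of the dense models contribute at most $2nr/\sqrt{N_0}\le2n\sqrt r$. The total is at most $(e^2-1)n\sqrt{pr}+2n\sqrt r\le8n\sqrt{pr}$, because $p\ge4$. ∎

*Proof (of Proposition 1).* Lipschitz continuity follows from Lemma 2. For the sampling property, write $R_{\mathbf x}=(1-\tau)P+\tau P_{\mathbf x}$ and $R=(1-\tau)P+\tau Q$.

*Bias.* Pass from $R$ to $R_{\mathbf x}$ in $r$ steps. Step $j$ replaces a copy of $Q$ of weight $\tau/r$ by a point mass at $x_j$, and has $\ell_1$ length at most $2\tau/r$. Its linear term in (2) has mean zero given $x_1,\dots,x_{j-1}$. Therefore
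$$\|\mathbb Ef(R_{\mathbf x})-f(R)\|_\infty\le20n^2\tau^2/r .$$

*Fluctuation.* Draw $\mathbf x^{+},\mathbf x^{-}\sim Q^r$ independently. For $\sigma\in\{\pm1\}^r$, put $\mathbf x^\sigma=(x_j^{\sigma_j})_j$ and $F(\sigma)=f(R_{\mathbf x^\sigma})$. The tuples $\mathbf x^\sigma$ and $\mathbf x^{-\sigma}$ are independent, so
$$\mathbb E\|f(R_{\mathbf x})-\mathbb Ef(R_{\mathbf x})\|_\infty\le\mathbb E\|F(\sigma)-F(-\sigma)\|_\infty\le2\,\mathbb E\|F(\sigma)-\mathbb E_\sigma F\|_\infty .$$
By (2), the vector $2D_jF(\sigma)$ equals
$$\frac\tau r\Big(v_{x_j^{\sigma_j}}(R_{\mathbf x^\sigma})-v_{x_j^{-\sigma_j}}(R_{\mathbf x^\sigma})\Big)$$
up to an error of norm at most $20n^2\tau^2/r^2$. For fixed $\mathbf x^\pm$ and $\sigma$, all $r$ of these derivatives have the same base distribution. Theorem 3 and Lemma 4 therefore bound the fluctuation by
$$\frac\pi2\Big(8n\tau\sqrt{p/r}+20n^2\tau^2/r\Big).$$

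Let $u=B\tau/\sqrt r$, which is at most 1. Bias and fluctuation sum to at most $\frac\pi5u+\frac{20+10\pi}{400p}u^2\le u$. ∎

### 3.3 A Differentially Private Estimator

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $B\ge16$, $p\ge1$ and $N\ge C(B^2h+Bp)\ln^{11}B$. For every $(B,N)$-regular pseudometric $d$, there is a $(1,0)$-differentially private mechanism $E$, from $\mathcal X^N$ to a finite subset of $\Delta(\mathcal X)$, such that for every $D$,*
$$\Pr[d(E(D),P_D)>1]\le e^{-p}.$$

Set
$$J=\lceil\log_2\log_2B\rceil+2,\qquad\gamma=\frac1{2J+2},\qquad A=\frac{B^2}{\gamma^2}.$$
Then $A\le B^4\le2^{2^J}$. Let $\mathcal Z$ be the set of empirical distributions of $\lceil A\rceil$ points.

**Definition 6.** *A* $(\Lambda,\rho,m)$-estimator *assigns to each $P\in\Delta(\mathcal X)$ a positive probability vector $(F_Z(P))_{Z\in\mathcal Z}$. Each $\ln F_Z$ must be $\Lambda$-Lipschitz in the $\ell_1$ norm, and for every $P$,*
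$$\sum_{Z:\,d(Z,P)\le\rho}F_Z(P)\ge e^{-m}.$$

By the sampling property with $\tau=1$, every $P$ is within distance $\gamma$ of $\mathcal Z$. So the uniform distribution is a $(0,\gamma,\lceil A\rceil h)$-estimator.

The *$\beta$-tilt* of a $(\Lambda,\rho,m)$-estimator is the probability vector
$$G_Z(P)\propto F_Z(P)\exp\big(-\beta\max\{d(Z,P)-\rho,\,0\}\big).$$
Its normalizing constant is at least $e^{-m}$, so
$$\sum_{Z:\,d(Z,P)>\rho+\gamma}G_Z(P)\le e^{m-\beta\gamma}. \tag{3}$$
Comparing the numerators and the normalizing constants at $P$ and $P'$ gives
$$G_Z(P)\le\exp\big(2\Lambda\|P-P'\|_1+2\beta\,d(P,P')\big)\,G_Z(P'). \tag{4}$$

Tilting the uniform distribution directly would require about $B^3h$ rows. To reach $B^2h$, we first reduce $m$.

**Lemma 5.** *Suppose a $(\Lambda,\rho,m)$-estimator exists. Let $K$ be an integer with $\max\{4\Lambda,16Ah\}\le K\le N/3$. Then there is a $(216K,\ \rho+2\gamma,\ m')$-estimator, where*
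$$m'=h+2+\frac{(m+2)^2Ah}{K^2}.$$

*Proof.* Let $G$ be the tilt with $\beta=(m+2)/\gamma$. For a finite multiset $S$ of rows, define
$$H_Z(S)=\sup\big\{e^{-4|U|}\,G_Z(P_{S+U})\ :\ U\text{ a multiset with }|S|+|U|\ge K\big\}.$$
This lies in $(0,1]$, and the definition implies
$$H_Z(S+U)\le e^{4|U|}H_Z(S). \tag{5}$$

*Total mass.* Fix $S$ and $t\ge1$ with $|S|+t\ge K$. Put
$$\bar t=\min\{t,K\},\qquad\tau=\frac t{|S|+t}\le\frac{\bar t}K,\qquad r=\lceil\bar t/h\rceil .$$
Since $K\ge B^2h$, we have $(B\tau)^2\le B^2\bar t/K\le r\le N$.

For $|U|=t$ we have $P_{S+U}=(1-\tau)P_S+\tau P_U$, where $P_S$ is arbitrary if $S$ is empty. By the sampling property there is $\mathbf x\in\mathcal X^r$ for which $R_{\mathbf x}=(1-\tau)P_S+\tau P_{\mathbf x}$ satisfies
$$d(R_{\mathbf x},P_{S+U})\le\frac{B\sqrt{ht}}K,\qquad\|R_{\mathbf x}-P_{S+U}\|_1\le\frac{2t}K .$$
There are at most $e^{rh}\le e^{t+h}$ choices of $\mathbf x$, and each $G(R_{\mathbf x})$ has total mass 1. So (4) gives
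$$\sum_Z\max_{|U|=t}G_Z(P_{S+U})\le\exp\Big(t+h+\frac{4\Lambda t}K+\frac{2\beta B\sqrt{ht}}K\Big)\le\exp\Big(3t+h+\frac{\beta^2B^2h}{K^2}\Big).$$
The last step uses $4\Lambda\le K$ and $2a\sqrt t\le t+a^2$. The final bound also holds for $t=0$. Multiplying by $e^{-4t}$ and summing over $t$, we obtain
$$\sum_ZH_Z(S)\le2e^{m'-2}\qquad\text{for every }S. \tag{6}$$

*Lipschitz constant.* For a finite measure $\mu$ on $\mathcal X$, let $W_Z(\mu)=\mathbb EH_Z(S)$. Here $S$ contains $\mathrm{Poisson}(\mu(x))$ copies of each $x$, independently.

Adding a measure $\mu'$ of total mass $a$ adds an independent multiset $U$ of size $\mathrm{Poisson}(a)$. The event $U=\emptyset$ gives a lower bound, and (5) gives an upper bound:
$$e^{-a}\,W_Z(\mu)\le W_Z(\mu+\mu')\le e^{(e^4-1)a}\,W_Z(\mu).$$
Comparing two measures with their pointwise minimum shows that $\ln W_Z$ is $54$-Lipschitz. Define $F'_Z(P)\propto W_Z(2KP)$. Normalization at most doubles the Lipschitz constant, so $\ln F'_Z$ is $216K$-Lipschitz.

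*Accuracy.* Take $\mu=2KP$. By Chebyshev's inequality, $K\le|S|\le3K$ with probability at least $3/4$. Given such a size, the rows of $S$ are independent samples from $P$. The sampling property gives $\mathbb E\,d(P_S,P)\le B/\sqrt K\le\gamma/4$.

Hence, with probability at least $1/2$, both $|S|\ge K$ and $d(P_S,P)\le\gamma$ hold. In that event $H_Z(S)\ge G_Z(P_S)$. By (3),
$$\sum_{Z:\,d(Z,P)\le\rho+2\gamma}W_Z(2KP)\ge\frac{1-e^{-2}}2 .$$
Dividing by the bound in (6) leaves probability at least $e^{-m'}$. ∎

*Proof (of Proposition 2).* Start from the uniform estimator. Apply Lemma 5 with $K_j=2^{10j}\lceil16Ah\rceil$ for $j=0,\dots,J-1$. The lower bounds on $K_j$ hold because $4\cdot216\le2^{10}$. The upper bounds hold for large $C$, because $2^J\le8\log_2B$ gives $K_J=O(B^2h\ln^{11}B)$.

Let $m_j$ be the exponent after $j$ rounds, and let $u_j=m_j+2$. Then
$$u_0\le2Ah,\qquad u_{j+1}\le5h+\frac{u_j^2}{256Ah}.$$
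Induction, using $(a+b)^2\le2a^2+2b^2$, gives $u_j\le10h+4Ah\cdot2^{-2^j}$. Thus $u_J\le14h$, and we have a $(K_J/4,\ (2J+1)\gamma,\ 14h)$-estimator.

Let $G$ be its tilt with $\beta=(14h+p)/\gamma$, and let $E(D)$ be a sample from $G(P_D)$. Since $(2J+2)\gamma=1$, accuracy follows from (3). Adjacent datasets satisfy $\|P_D-P_{D'}\|_1\le2/N$. By (4) and Lipschitz continuity, the privacy loss is at most $(K_J+4\beta B)/N$, which is at most 1 for large $C$. ∎

### 3.4 The Simulator

We return to the metric of Sect. 3.1. Let $E$ be the estimator of Proposition 2 on $N_0$ rows. For $D\in\mathcal X^{N_0}$, let $\mu_D$ be the distribution of $M^{(N_0)}(D)$. The estimator has constant error. The next lemma corrects that error to $O(\xi)$.

**Lemma 6.** *If $d(Z,P_D)\le1$, there is $\ell_{D,Z}:\mathcal R\to[e^{-3},e^3]$ with $\nu_Z(\ell_{D,Z})=1$ and*
$$|\mu_D(T)-\nu_Z(\ell_{D,Z}T)|\le46\xi\qquad\text{for all }T\in\mathcal T_s.$$

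*Proof.* Let $T\in\mathcal T_{s_1}$. Apply Lemma 1(2) to $\varphi_T$ and use the definition of $d$. This gives
$$e^{-2}\le\frac{\mu_D(T)+\xi}{\nu_Z(T)+\xi}\le e^2 .$$
So Lemma 3 applies with $a=e^{-2}$, $b=e^2$, $q=q_0$ and additive slack $7\xi$. It yields $\ell:\mathcal R\to[e^{-2},e^2]$ with error at most $23\xi$ on $\mathcal T_s$.

The constant test shows that $|\nu_Z(\ell)-1|\le23\xi\le0.23$. Dividing $\ell$ by $\nu_Z(\ell)$ keeps its values in $[e^{-3},e^3]$ and changes each $\nu_Z(\ell T)$ by at most $23\xi$. ∎

> **Algorithm 1.** $M^{\mathrm{sim}}$
>
> **Input:** Dataset $D\in\mathcal X^{N_0}$
> **Output:** Answer $y\in\mathcal R$
>
> 1. Sample $Z\leftarrow E(D)$.
> 2. If $d(Z,P_D)\le1$, let $\ell=\ell_{D,Z}$. Otherwise let $\ell\equiv1$.
> 3. Output $y$ with probability $\ell(y)\,\nu_Z(y)$.

*Proof (of Theorem 5).* Fix a pair $(Z,y)$. Between adjacent datasets, the probability of $Z$ changes by a factor of at most $e$. The value $\ell(y)$ changes by a factor of at most $e^6$, and $\nu_Z(y)$ does not change. So $M^{\mathrm{sim}}$ is $(7,0)$-differentially private.

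The test in Step 2 fails with probability at most $e^{-p}=\xi$. By Lemma 6, no $T\in\mathcal T_s$ distinguishes $M^{\mathrm{sim}}(D)$ from $M^{(N_0)}(D)$ with advantage above $47\xi$.

Let $M'=(M^{\mathrm{sim}})^{(N)}$. Applying Lemma 1(1) to the probability of each output shows that $M'$ is $(\varepsilon,0)$-differentially private. Since $(M^{(N_0)})^{(N)}=M^{(N)}$, averaging over the subsample preserves the bound on the advantage. ∎

## 4 Limits of Simulation

We now show that the quadratic dependence on $n$ is necessary. This holds even for approximate differential privacy, and even for mechanisms unrelated to $M$.

### 4.1 Task and Utility

Take $\lambda\le\sqrt k$ and $b$ as in Sect. 2.5. Set
$$n=k,\qquad m=\lfloor n^2/(1000b)\rfloor,\qquad\mathcal X_k=[m]\times\{\pm1\}.$$
Then $n=o(m)$ and $m=o(n^2)$. For $a\in\{\pm1\}^m$, let $Q_a$ be uniform on $\{(i,a_i):i\in[m]\}$. These distributions form $\mathcal P_k$.

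Let $L$ be the **NP** language of strings $z\in\{\pm1\}^m$ within Hamming distance $n+2$ of $\mathrm{Ev}(w)$ for some $b$-bit string $w$. For each $k$, fix a first zap message for which no false statement has an accepting proof. The mechanism and the utility receive it as advice. With non-interactive witness indistinguishable proofs [GOS12], no advice is needed.

*Definition of the utility function.* Let $u_k(Q_a,(z,\pi))=1$ if $\pi$ is an accepting proof that $z\in L$ and $\langle z,a\rangle\ge n/10$. Otherwise let it be 0.

### 4.2 Result and Proof

**Theorem 6.** *Assume zaps for* **NP** *and a generator with seed length $\lambda\le\sqrt k$ as in Sect. 2.5. For the task above:*

1. *There is a polynomial-time $1$-IND-CDP mechanism that is $(1-o(1))$-useful with $n$ samples.*
2. *For large $k$, every $(1,1/n)$-differentially private mechanism that is $1/5$-useful needs more than $m/10^5=\Omega(n^2/(\lambda\log n))$ samples, regardless of its running time.*

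This implies Theorem 2. With sub-exponentially secure one-way functions, the lower bound is $n^2/\mathrm{polylog}(n)$. Since $h=O(\log n)$ here, it then matches Corollary 1 up to polylogarithmic factors.

> **Algorithm 2.** $M^{\mathrm{CDP}}$
>
> **Input:** Dataset $D\in\mathcal X_k^n$
> **Output:** Pair $(z,\pi)$
>
> 1. Sample a key $w$ and set $z=\mathrm{Ev}(w)$.
> 2. For each index $i$ occurring in $D$, independently with probability $1/5$, overwrite $z_i$ by the sign in the first row with index $i$.
> 3. Output $z$ and a zap proof $\pi$ that $z\in L$, using the witness $w$.

*Proof (of Theorem 6).* We treat the privacy of Algorithm 2, its usefulness, and the lower bound in turn.

*Privacy.* Let $D,D'$ be adjacent, and let $I$ contain the indices in their differing rows. We modify the mechanism in two steps.

1. Make the proof with the witness $w_I$. This is valid because $\mathrm{Ev}(w_I)$ and $z$ differ in at most $n+2$ positions. Witness indistinguishability, applied for each fixing of $w$ and $z$, makes the change undetectable.
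2. Replace the initial bits in $I$ by uniform bits. This is undetectable by the security of punctured keys.

Now $w_I$ and the coordinates of $z$ outside $I$ have the same joint distribution under $D$ and $D'$. The coordinates in $I$ are independent of these and of each other, and each takes either value with probability in $[2/5,3/5]$. The proof is a post-processing of $(w_I,z)$. So output probabilities differ by a factor of at most $(3/2)^2<e$.

*Usefulness.* The proof is always accepted. Suppose first that Step 1 used a uniform string. The expected number of repeated indices in $D\sim Q_a^n$ is at most $n^2/m=o(n)$. So with probability $1-o(1)$ there are at least $3n/4$ distinct indices. Given such a dataset, $\langle z,a\rangle$ has mean at least $3n/20$ and variance at most $m=o(n^2)$. It therefore exceeds $n/10$ with probability $1-o(1)$. This event is efficiently testable, so using $\mathrm{Ev}(w)$ changes its probability negligibly.

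*Lower bound.* Let $M'$ be $(1,1/n)$-differentially private on $N\le m/10^5$ rows. Choose $a$ uniformly and run $M'$ on $Q_a^N$. If its output has $z\in L$, put $g=z-\mathrm{Ev}(w)$ for the lexicographically first witness $w$. Otherwise put $g=0$. Thus $g$ is a function of the output, with entries in $\{0,\pm2\}$ and at most $r=n+2$ nonzero entries.

By Hoeffding's inequality and a union bound,
$$\Pr_a\Big[\max_w\langle\mathrm{Ev}(w),a\rangle\ge n/20\Big]\le2^be^{-n^2/(800m)}=o(1).$$
Outside this event, soundness implies that every useful output has $\langle g,a\rangle\ge n/20$. We show that this is unlikely.

Put $Y_i=\frac{g_i}{4r}\sum_{j\ne i}g_ja_j$. Then $|Y_i|\le1$ and $\sum_i|Y_i|\le r$, and
$$\langle g,a\rangle^2\le4r+4r\sum_ia_iY_i .$$
Fix all signs except $a_i$, so that $Y_i$ is a function of the output. The two remaining distributions have $\ell_1$ distance $2/m$.

For any $[0,1]$-valued function $T$ of the output, $S\mapsto\mathbb E\,T(M'(S))+1/n$ is $1$-smooth. By Lemma 2 and $e^{2N/m}-1\le4N/m$,
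$$\big|\mathbb E[T\mid a_i=1]-\mathbb E[T\mid a_i=-1]\big|\le\frac{4N}m\Big(\mathbb ET+\frac1n\Big).$$
Apply this to the positive and negative parts of $Y_i$, and average over the other signs. We get $\mathbb E[a_iY_i]\le\frac{2N}m(\mathbb E|Y_i|+2/n)$. Summing over $i$ and using $m/n\le r$ gives
$$\mathbb E\langle g,a\rangle^2\le4r+24r^2N/m .$$
By Markov's inequality, $\Pr[\langle g,a\rangle\ge n/20]\le0.096+o(1)$. Hence, for some $a$, the expected utility is below $1/5$. ∎

## A Missing Proofs

### A.1 Proof of Lemma 1

For the first part, let $D,D'$ differ in row $i$, and put $q=n/N$. Let $a$ be the average of $\varphi$ over subsamples that avoid row $i$. Let $b$ and $b'$ be its averages over subsamples of $D$ and $D'$ that contain row $i$.

Smoothness gives $b\le e^\varepsilon b'$. Replacing row $i$ by a random unused row gives $b\le e^\varepsilon a$. Therefore
$$\varphi^{(N)}(D)-\varphi^{(N)}(D')=q(b-b')\le q(e^\varepsilon-1)\min\{a,b'\}\le q(e^\varepsilon-1)\,\varphi^{(N)}(D').$$

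For the second part, draw $n$ positions with replacement, giving a dataset $S$. Let $c$ count the draws that repeat an earlier position. Replace these draws by distinct, uniformly random unused positions. The resulting dataset $S'$ is a uniform subsample without replacement, and it is independent of $c$.

Smoothness gives $e^{-c}\varphi(S')\le\varphi(S)\le e^c\varphi(S')$. Each draw is a repeat with conditional probability at most $n/N$. So $\mathbb Ee^c\le(1+(e-1)n/N)^n\le e$ and $\mathbb Ee^{-c}\ge e^{-\mathbb Ec}\ge e^{-1}$. Taking expectations proves the claim. ∎

### A.2 Proof of Lemma 2

Let $\sigma=P'-P$ and $g(t)=\Phi(P+t\sigma)$ for $t\in[0,1]$.

The derivative $g'(t)$ is a sum of $n$ terms $\sum_x\sigma(x)\psi(x)$, where $\psi$ is the conditional expectation of $\varphi$ given one row. Smoothness gives $\max\psi\le e\min\psi$, and $\min\psi\le g(t)$. Since $\sigma$ sums to zero, each term has absolute value at most $(\theta/2)(e-1)g(t)\le\theta g(t)$. Thus $|(\ln g)'|\le n\theta$. Also $g'(0)=n\sum_x\sigma(x)\Phi_x(P)$.

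Likewise, $g''(t)$ is a sum of $n(n-1)$ terms $\sum_{x,x'}\sigma(x)\sigma(x')\psi(x,x')$, where now $\max\psi\le e^2g(t)$. Thus $|(\ln g)''|\le(e^2+1)n^2\theta^2$. Taylor's theorem completes the proof. ∎

### A.3 Proof of Lemma 3

By the minimax theorem, the smallest achievable error equals the maximum of
$$\Psi(g)=\mu(g)-b\,\nu(g_+)+a\,\nu(g_-)$$
over convex combinations $g$ of functions $\pm T$ with $T\in\mathcal T_s$. Here $g_+$ and $g_-$ are the positive and negative parts of $g$.

Fix $g$, and let $G$ be the average of $q$ independent signed tests drawn from that combination. For every $y$ we have $\mathbb E|G(y)-g(y)|\le1/\sqrt q$. Hence $\Psi(g)\le\mathbb E\Psi(G)+(1+b)/\sqrt q$.

Each of $G_\pm=\int_0^1\mathbf 1[\pm G>t]\,dt$ is an average of tests of size $O(qs)$. The hypothesis therefore gives
$$\Psi(G)=\big[\mu(G_+)-b\,\nu(G_+)\big]+\big[a\,\nu(G_-)-\mu(G_-)\big]\le2\delta .\qquad∎$$
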